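\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\Trap}{\textsc{Trap}}
\newcommand{\Clean}{\textsc{Clean}}
\newcommand{\Select}{\textsc{Select}}

\title{Tight Doubly Logarithmic Round Bounds\\ for the Batched Dueling Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed dueling bandits with a Condorcet winner, when the $T$ comparisons must be made in a few batches. Agarwal, Ghuge and Nagarajan obtained regret $O(\sum_j \log T/\Delta_j)+\widetilde O(K^2/\dmin^2)$ in $\log T$ rounds, and argued that this number of rounds is close to optimal. We ask: \emph{how many rounds does such a guarantee require?} We show that for all $T\ge K^2$ the answer is
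\[
\log_{3/2}\frac{\log T}{\log (K\log T)}\pm O(1).
\]
Moreover, $O(\log\log T)$ rounds still suffice when the additive term is lowered to $O(K\log^3K/\dmin^{p})$, for any fixed $p>1$, and the asymptotic constant is required to be the best possible for sequential algorithms. This fails for $p=1$, and for any power of $K$ below one. Finally, we prove that a near-linear dependence on $K$ has a price that is absent in ordinary bandits: for $p=2$ and $T=K^2$, the base of the outer logarithm drops from $3/2$ to at most $(1+\sqrt3)/2$.
\end{abstract}

\section{Introduction}

In the \emph{$K$-armed dueling bandit} problem \cite{YBKJ12}, a learner repeatedly picks two arms and sees only which of them wins a noisy comparison. The model suits tasks such as ranker evaluation, where users can state preferences more reliably than scores. In a large system the learner cannot be updated after every comparison. This leads to the \emph{batched} problem \cite{AGN22a}, in which comparisons are issued in a few parallel rounds.

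Assuming only that one arm beats all others (the Condorcet condition), Agarwal, Ghuge and Nagarajan \cite[Corollary 1.3]{AGN22b} gave an algorithm, $\mathtt{C2B}$, that uses $\log T$ rounds and has expected regret
\begin{equation}\label{eq:agn}
O\left(\frac{K^2\log K}{\dmin^2}\log\frac{\log K}{\dmin}\right)+\sum_{j\ne a^*}O\left(\frac{\log (KT)}{\Delta_j}\right).
\end{equation}
Here $\Delta_j$ is the margin by which the winner $a^*$ beats arm $j$, and $\dmin$ is the least such margin. The second term has the optimal order, and the first, which we call the \emph{additive term}, does not depend on $T$. They also argued that $\log T$ rounds are close to optimal, because regret $K\,\mathrm{polylog}(T)/\dmin$ requires $\Omega(\log T/\log\log T)$ rounds \cite{AGN22a}.

That lower bound, however, does not apply to \eqref{eq:agn}, whose additive term grows as $\dmin^{-2}$. So the following question remained open: \emph{how many rounds are needed for a guarantee like \eqref{eq:agn}, and how does the answer depend on the additive term?} We determine the number of rounds for \eqref{eq:agn} up to an additive constant. It is exponentially smaller than $\log T$, and it stays $O(\log\log T)$ for much smaller additive terms.

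\subsection{Contributions}
\begin{itemize}
\item We give an algorithm that improves \eqref{eq:agn} in four respects at once. It uses $O(\log\log T)$ rounds. Its additive term is nearly linear in $K$. The exponent of $1/\dmin$ in that term is any fixed $p>1$. Its asymptotic constant matches the sequential lower bound of \cite{KHKN15}.
\item We prove a lower bound on the number of rounds, valid for randomized algorithms with adaptive batch sizes. It matches the algorithm up to a constant factor for all the additive terms we consider, and up to an additive constant for \eqref{eq:agn}.
\item The lower bound separates dueling bandits from ordinary bandits. When the additive term is nearly linear in $K$, an adversary can make the learner's knowledge of the bad arms lag one round behind its samples, and can repeat this in every round.
\end{itemize}

\subsection{Preliminaries}
The arms are $[K]=\{1,\dots,K\}$, and $2\le K\le T$. Arm $i$ wins a comparison with arm $j$ with probability $\frac12+\Delta_{i,j}$, independently of everything else. The matrix $(\Delta_{i,j})$ is skew-symmetric with entries in $(-\frac12,\frac12)$. It is a \emph{Condorcet instance} if some arm $a^*$ has $\Delta_j:=\Delta_{a^*,j}>0$ for all $j\ne a^*$. We put $\Delta_{a^*}=0$ and $\dmin=\min_{j\ne a^*}\Delta_j$. Comparing $i$ and $j$ (possibly $i=j$) incurs regret $(\Delta_i+\Delta_j)/2$, and $R(T)$ is the total regret of $T$ comparisons. Logarithms without a base are natural.

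Let $\kappa(x)$ be the Kullback--Leibler divergence of $\mathrm{Ber}(\frac12+x)$ from $\mathrm{Ber}(\frac12)$, and let
\[
c^*=\sum_{j\ne a^*}\ \min_{i:\Delta_{i,j}>0}\frac{\Delta_i+\Delta_j}{2\kappa(\Delta_{i,j})}.
\]
Komiyama et al.\ \cite[Theorem 2]{KHKN15} proved that if a sequential algorithm has expected regret $o(T^a)$ for every $a>0$ on every Condorcet instance, then $\liminf_{T} \E[R(T)]/\log T\ge c^*$ on every Condorcet instance.

\subsection{Batch Policies}
A $B$-round algorithm knows $K$ and $T$ and may be randomized. At the start of each round it chooses a list of comparisons, of any length, using the outcomes of earlier rounds. It sees the new outcomes when the round ends. On every sequence of outcomes it must make exactly $T$ comparisons in at most $B$ rounds. In particular, all our round bounds are worst-case bounds.

\subsection{Results and Techniques}
Fix an exponent $p\in(1,2]$, and let
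\[
\beta=\frac{p+1}{2},\qquad \lambda=\frac{p+\sqrt{p^2+8}}{4}.
\]
Then $2\lambda^2=p\lambda+1$ and $1<\lambda<\beta<p$. For $p=2$ we have $\beta=3/2$ and $\lambda=(1+\sqrt3)/2$. For a number $Z\ge e$, define
\[
X=\frac{\log(KZ)}{\log Z},\qquad Y=\max\left\{1,\frac{\log T}{\log (KZ)}\right\}.
\]
In the next two theorems and their proofs, hidden constants depend only on $p$.

\begin{theorem}\label{thm:upper}
Let $A\ge\log^3(2K)$ and $Z=A+\log T$. There is an algorithm that uses at most
\[
\log_\beta Y+O(1+\log X)
\]
rounds and, on every Condorcet instance, satisfies
\begin{equation}\label{eq:ours}
\E[R(T)]=O\left(\frac{AK}{\dmin^p}\right)+\sum_{j\ne a^*}O\left(\frac{\log T}{\Delta_j}\right).
\end{equation}
Moreover, if the instance and $A$ are fixed, then $\limsup_{T\to\infty}\E[R(T)]/\log T\le c^*$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $T\ge K^2$ and $Z\ge\max\{e,\log T\}$. If a $B$-round algorithm has $\E[R(T)]\le ZK/\dmin^p$ on every Condorcet instance, then
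\[
B\ \ge\ \log_\beta Y+\log_\lambda X-O(1).
\]
\end{theorem}

The bound \eqref{eq:ours} is $O(ZK/\dmin^p)$, and scaling $Z$ by a constant changes $X$ and $Y$ only by constant factors. So, apart from additive constants, the theorems differ only in the coefficient of $\log X$. That term is bounded whenever $Z\ge K^{\Omega(1)}$.

\begin{corollary}\label{cor:main}
Let $T\ge K^2$, and fix sufficiently large constants in the regret bounds below.
\begin{enumerate}
\item[(i)] The least number of rounds in which \eqref{eq:agn} can be achieved is $\log_{3/2}\frac{\log T}{\log(K\log T)}\pm O(1)$.
\item[(ii)] For fixed $p\in(1,2]$, the least number of rounds in which \eqref{eq:ours} can be achieved with $A=\log^3(2K)$ is $\Theta(\log\log T)$.
\item[(iii)] There are absolute constants $c_1,c_2>0$ such that $B$ rounds suffice for expected regret
\[
O\Big(T^{\alpha}K^2/\dmin^2+\sum_{j\ne a^*}\log T/\Delta_j\Big)
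\]
with $\alpha=c_1(2/3)^B$. For fixed $K,B$ and large $T$, they do not suffice with $\alpha=c_2(2/3)^B$.
\end{enumerate}
\end{corollary}

By (i), a constant number of rounds achieves \eqref{eq:agn} whenever $T$ is polynomial in $K$. Part (iii) should be compared with \cite[Theorem 1.2]{AGN22b}, where every term carries a factor of at least $T^{1/B}$.

Neither exponent in (ii) can be lowered further. For $p=1$, the bound of \cite{AGN22a} quoted above rules out $O(\log\log T)$ rounds. For the exponent of $K$ we have the following.

\begin{proposition}\label{prop:sub}
Fix $\eta\in(0,1)$ and let $T=K^2$. An algorithm with expected regret $O(K^{1-\eta}/\dmin^2+\sum_{j\ne a^*}\log T/\Delta_j)$ on every Condorcet instance needs $\Omega(\log T/\log\log T)$ rounds.
\end{proposition}

\paragraph{Technical Challenges.}
The base $\beta$ has a simple origin. Suppose that $n$ samples per arm have not revealed the winner. Then $\dmin\lesssim n^{-1/2}$, so we may spend regret $n^{p/2}$ per arm. If all surviving arms have gaps below $n^{-1/2}$, this pays for $n^{\beta}$ new samples per arm.

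The difficulty is the last ``if''. A bad arm may tie with every arm except $a^*$, and with a budget nearly linear in $K$ we cannot look at all pairs. Moreover, there are about $\log\log T$ scales, so each scale must take only $O(1)$ rounds, even when $n$ is far smaller than $K$.

We handle this with a recursive procedure that lowers the average gap of a given set of arms. It maintains a list of arms that beat the set on average, and uses them as opponents after recursively lowering their own average gap. A double counting argument shows that the list shrinks in each step. Emptying the list in this way would take too many rounds, so we stop when it has shrunk by a fixed power of the target accuracy $\epsilon$. It is then small enough for a three-round search at the much finer accuracy $\epsilon^3$. If $a^*$ is on the list and $\dmin\ge\epsilon^3$, the search finds it. If $\dmin<\epsilon^3$, the additive term pays for the entire procedure.

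The lower bound turns the same difficulty against the learner. We plant an arm $w$ that beats a random half of the remaining arms, by a margin just too small to be seen in the first $r-1$ rounds. Round $r$ may reveal $w$, but not which arms it beats. Round $r+1$ must allow for the possibility that $w$ is the winner, in which case those arms are expensive. So the number of samples of a typical arm obeys $n_{r+1}\lesssim n_r^{p/2}n_{r-1}^{1/2}$, which leads to the base $\lambda$.

\paragraph{Comparison to $\mathtt{C2B}$.}
Like $\mathtt{C2B}$, our algorithm traps the winner at a modest confidence level and then uses it as an anchor at high confidence. However, $\mathtt{C2B}$ grows its batches geometrically and may compare all pairs while searching. It is deterministic, has a high-probability guarantee, and performs well in experiments. Our algorithm is randomized, and the constants in its round bound are very large. Its purpose is to locate the theoretical limit.

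\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} proves Theorem~\ref{thm:upper}, except for the claim about $c^*$, which is in Appendix~\ref{app:kl}. Section~\ref{sec:lower} proves the lower bounds and Corollary~\ref{cor:main}. Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}

Yue et al.\ \cite{YBKJ12} studied dueling bandits under transitivity assumptions, and Urvoy et al.\ \cite{UCFN13} under the Condorcet condition. Sequential algorithms with regret $O(K\log T)$ plus an additive term at least quadratic in $K$ were given in \cite{ZWMR14,KHKN15}, and the latter paper attains $c^*$. Saha and Gaillard \cite{SG22} obtained $O(\sum_j\log T/\Delta_j)$ with no quadratic term. Sequential identification of the winner is studied in \cite{MBJR24,STV26}, and \cite{WD26} derives regret bounds linear in $K$ from a sequential identification procedure.

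The closest works are the two papers on the batched problem. The first \cite{AGN22a} gives an all-pairs elimination algorithm with regret $O(K^2T^{1/B}\log T/\dmin)$ under the Condorcet condition, better bounds under transitivity, and the lower bound $\Omega(KT^{1/B}/(B^2\dmin))$. The second \cite{AGN22b} proves \eqref{eq:agn}. We know of no published improvement on \eqref{eq:agn} for the batched Condorcet problem.

For ordinary bandits, it is known that $\Theta(\log\log T)$ batches are right for near-minimax regret, and about $\log T$ batches for regret $K\log T/\dmin$ \cite{PRCS16,GHRZ19,EKMM21}. The optimal asymptotic constant can be attained with $O(1)$ batches in expectation \cite{JXXG21}. For linear bandits, Ren et al.\ \cite{RJX24} combine it with near-minimax regret in $O(\log\log T)$ batches, while their finite-time gap-dependent bound uses $O(\log T)$ batches. A minimax bound does not supply a horizon-free polynomial additive term. Indeed, minimax schedules have an early batch of size about $\sqrt T$, whereas ours starts small and accelerates.

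Several ingredients of our proofs are borrowed. Exploring at low confidence and then verifying at high confidence is the framework of Karnin \cite{Kar16}. Our last stage is the all-pairs algorithm of \cite{AGN22a} on a faster schedule. The three-round search adapts random sampling ideas from parallel selection \cite{Rei85} and linear programming \cite{Cla95}. Appendix~\ref{app:kl} combines the choice of opponents in \cite{KHKN15} with the pilot-batch method of \cite{JXXG21,RJX24}. The lower bound uses a change of measure in each round, as in \cite{PRCS16,GHRZ19,AAAK17}, and Proposition~\ref{prop:sub} is a routine use of that method. The new ingredients are the recursive procedure \Clean\ and the repeated planting that produces $\lambda$.

\section{The Batched Algorithm}\label{sec:alg}

Let $m=\lceil 8\beta/(\beta-1)\rceil$ and $D=16m$. Since $p-\beta=\beta-1\le\frac12$, we have
\begin{equation}\label{eq:m}
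m\ge24,\qquad \beta(m+8)\le pm .
\end{equation}

\paragraph{Tests.}
Given a confidence parameter $\ell\ge1$ and $\gamma\in(0,1]$, a \emph{$\gamma$-test} of two distinct arms $i,j$ compares them $\lceil 8\ell/\gamma^2\rceil$ times. Let $\hD_{i,j}=-\hD_{j,i}$ be the fraction of these comparisons won by $i$, minus $\frac12$. We say that $i$ \emph{defeats} $j$ if $\hD_{i,j}>\gamma/2$. The test is \emph{accurate} if $|\hD_{i,j}-\Delta_{i,j}|\le\gamma/4$. By Hoeffding's inequality this fails with probability at most $2e^{-\ell}$. For an accurate test,
\begin{equation}\label{eq:test}
\Delta_{i,j}\ge\gamma\ \Longrightarrow\ i\text{ defeats }j\ \Longrightarrow\ \Delta_{i,j}>\gamma/4\ \text{ and }\ \tfrac12\hD_{i,j}\le\Delta_{i,j}\le2\hD_{i,j}.
\end{equation}

\paragraph{The subroutine \Trap.}
The input of \Trap\ (Algorithm~\ref{alg:trap}) is a real number $L$ with
\begin{equation}\label{eq:L}
L\ge4(m+4),\qquad L^{3m}\ge\log(2K).
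\end{equation}
Its target accuracy is $\epsilon=L^{-m}$. Its tests use $\ell=\lceil c_0\log(KL)\rceil$, where $c_0\ge2$ is a constant fixed in Lemma~\ref{lem:G}. It returns either nothing or a \emph{proposal} $(w,(d_j)_{j\ne w})$. A proposal is \emph{correct} if $w=a^*$ and $d_j/2\le\Delta_j\le2d_j$ for all $j\ne w$.

The subroutine maintains a global set $\A$ of active arms. \emph{An arm defeated in line~\ref{ln:thin} or line~\ref{ln:anchor} is removed from $\A$ at the end of that round}, and no other step removes arms. Arguments are passed by value, so the sets $U$ and $H$ may contain arms that have become inactive. For nonempty $U$, let
\[
g(U)=\frac1{|U|}\sum_{j\in U\cap\A}\Delta_j,\qquad s_i(U)=\frac1{|U|}\sum_{j\in U\cap\A}\Delta_{i,j}.
\]
Thus $g(U)=s_{a^*}(U)$, and $g(U)$ can only decrease over time. The purpose of $\Clean(U,k)$ is to make $g(U)\le L^{-k}$.

To take a \emph{sample} of $s_i(U)$, draw $j$ uniformly from $U$. If $j\in\A\setminus\{i\}$, compare $i$ and $j$ once, and record $\frac12$ if $i$ wins and $-\frac12$ if it loses. Otherwise make no comparison and record $0$. The recorded value has mean $s_i(U)$.

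\begin{algorithm}[t]
\caption{\Trap\ and \Clean}\label{alg:trap}
\begin{algorithmic}[1]
\Procedure{Trap}{$L$}
\State $\A\gets[K]$
\For{$D+2$ iterations} $\Clean(\A,m+1)$ \EndFor
\State \textbf{if} $|\A|\ne1$ \textbf{then return} nothing
\State let $w$ be the active arm, and $J\gets[K]\setminus\{w\}$
\For{$h=1,\dots,m$}
\State \emph{estimation round:} $L^{-h}$-test $(w,j)$ for all $j\in J$
\State for each $j\in J$ that $w$ defeats, set $d_j\gets\hD_{w,j}$ and delete $j$ from $J$
\EndFor
\State \Return $(w,(d_j))$ if $J=\emptyset$, and nothing otherwise
\EndProcedure
\Statex
\Procedure{Clean}{$U,k$}
\State \textbf{if} $k=0$ or $U=\emptyset$ \textbf{then return}
\State $\Clean(U,k-1)$;\quad $\Clean([K],k-1)$;\quad $H\gets\A$
\For{at most $D$ iterations, as long as $|H|>KL^{-D}$,}\label{ln:loop}
\State $\Clean(H,k-1)$
\State \emph{thinning round:} for each $j\in U\cap\A$ and each $h\in\{1,\dots,k+2\}$, draw $\lceil\ell L^{k+3-h}\rceil$ independent uniform arms $i\in H$, and $L^{-h}$-test $(i,j)$ for each draw with $i\in\A\setminus\{j\}$\label{ln:thin}
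\State \emph{scoring round:} for each $i\in H\cap\A$, let $\widehat s_i$ be the mean of $\lceil8\ell L^{2k}\rceil$ samples of $s_i(U)$
\State $H\gets\{i\in H\cap\A:\widehat s_i>L^{-k}/2\}$
\EndFor
\If{$1\le|H|\le KL^{-D}$}
\State $w\gets\Select(H)$
\For{$h=1,\dots,k$}
\State \emph{anchor round:} if $w\in\A$, then $L^{-h}$-test $(w,j)$ for all $j\in\A\setminus\{w\}$\label{ln:anchor}
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

The procedure $\Select(H)$ has three rounds, and all its tests are $\epsilon^3$-tests. Let $n=|H|$.
\begin{enumerate}
\item Let $P$ be the set of arms seen in $\lceil\sqrt n\rceil$ independent uniform draws from $H$. Test all pairs in $P$. Find a nonempty $Q\subseteq P$ with $|Q|\le1+\log_2n\le\ell$ such that every $i\in P\setminus Q$ has $\hD_{i,q}\le0$ for some $q\in Q$. To do so, repeatedly put into $Q$ an arm whose estimate is nonnegative against at least half of the other remaining arms, and discard it together with those arms.
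\item Test every arm of $H\setminus Q$ against every arm of $Q$. Let $V$ be the set of arms that defeat all of $Q$ in this round.
\item If $|V|\le2\ell^2\sqrt n$, test all pairs in $V\cup Q$ and return an arm that defeats all the others. If $V$ is too large or there is no such arm, return any arm of $H$.
\end{enumerate}

\paragraph{The main algorithm.}
Let $W=KZ$ and $b=1+\beta+\frac1{\beta-1}$. Define
\[
L_1=\max\{4(m+4),Z^{1/(9m)}\},\qquad L_{r+1}=L_r^\beta,\qquad \epsilon_r=L_r^{-m},\qquad x_s=W^{\frac1{\beta-1}+\beta^s}.
\]
Every $L_r$ satisfies \eqref{eq:L}, because $Z\ge\log^3(2K)$. Let $r^*$ be the first index with $\epsilon_{r^*}\le W^{-b}$, and let $s^*=1+\lceil\log_\beta Y\rceil$. To \emph{commit} to $w$ is to play $(w,w)$ for all remaining steps, in one round. Algorithm~\ref{alg:main} halts as soon as it has made $T$ comparisons. Since $x_{s^*}\ge W^Y\ge T$, this happens by the end of Stage 2.

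\begin{algorithm}[t]
\caption{The main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\For{$r=1,\dots,r^*$}\Comment{Stage 1}
\State run $\Trap(L_r)$ with fresh samples
\If{it returns a proposal $(w,(d_j))$}
\State \emph{verification round:} for each $j\ne w$, compare $(w,j)$ exactly $\lceil24\log T/d_j^2\rceil$ times
\State if $w$ wins more than a fraction $\frac12+\frac{d_j}4$ against every $j$, commit to $w$
\EndIf
\EndFor
\State $\A\gets[K]$
\For{$s=1,\dots,s^*$}\Comment{Stage 2}
\State $x_s^{-1/2}$-test all pairs in $\A$, with $\ell=4\log T$, and remove all defeated arms
\State if $|\A|\le1$, commit to the active arm (to any arm if $\A=\emptyset$)
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Overview of the Analysis.}
We first bound the rounds and comparisons of \Trap\ on every run. We then define a good event and show that, under it, \Select\ and \Clean\ do their jobs. It follows that \Trap\ finds the winner when $\dmin\ge\epsilon$, at a regret only slightly above $K/\epsilon$. Finally, we sum the regret over the two stages.

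\subsection{The Analysis}

Until Section~\ref{sec:exp} we consider a single run of $\Trap(L)$, with no limit on the horizon. Since $\ell=O(\log(2K)\log L)$, condition \eqref{eq:L} gives
\begin{equation}\label{eq:ell}
\ell^2=O(L\log^2(2K)),\qquad \ell^3=O(L^{9m+1}).
\end{equation}

\begin{lemma}\label{lem:size}
On every run, \Trap\ uses $O(1)$ rounds and $O(K\log^2(2K)\,\epsilon^{-3})$ comparisons. Each call of \Select\ uses $O(K\ell^2)$ comparisons. Every proposal has $d_j>\epsilon/2$ for all $j$.
\end{lemma}
\begin{proof}
Let $\rho_k$ be the largest number of rounds used by $\Clean(\cdot,k)$. Then $\rho_0=0$ and $\rho_k\le(D+2)\rho_{k-1}+2D+3+k$. As $k\le m+1$, the number of rounds is bounded in terms of $m$ alone.

A call of \Select\ makes $O(\ell^4n)$ tests, and hence $O(\ell^5nL^{6m})$ comparisons. Since $n\le KL^{-16m}$, this is $O(K\ell^2)$ by \eqref{eq:ell}. In a thinning round, the draws made for one arm $j$ lead to at most
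\begin{equation}\label{eq:load}
\nu_k:=\sum_{h=1}^{k+2}\lceil\ell L^{k+3-h}\rceil\lceil8\ell L^{2h}\rceil=O(\ell^2L^{2k+5})
\end{equation}
comparisons. Scoring, anchor and estimation rounds make $O(K\ell L^{2m+2})$ comparisons each. The total is $O(K\ell^2L^{2m+7})=O(K\log^2(2K)L^{3m})$. The last claim holds because $d_j>L^{-h}/2$ for some $h\le m$.
\end{proof}

For a call $\Select(H)$ and a nonempty set $Q'\subseteq H$, let
\[
V(Q')=\{i\in H:\ \Delta_{i,q}>\epsilon^3/4\text{ for all }q\in Q'\}.
\]

\begin{definition}[Event $G$]
The event $G$ occurs if all the following conditions hold.
\begin{enumerate}
\item[(G1)] Every test is accurate, and every score satisfies $|\widehat s_i-s_i(U)|\le L^{-k}/4$.
\item[(G2)] In every thinning round, for every $j$ and $h$: if more than $L^{h-k-3}|H|$ arms $i\in H\cap\A$ have $\Delta_{i,j}\ge L^{-h}$ at the start of the round, then one of them is drawn for $(j,h)$.
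\item[(G3)] In every call of \Select, the set $P$ meets every $V(Q')$ with $|Q'|\le\ell$ and $|V(Q')|>2\ell^2\sqrt n$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:G}
If $c_0$ is large enough in terms of $m$, then $\pr(G)\ge1-\epsilon^6$.
\end{lemma}
\begin{proof}
Given the past, a test or score violates (G1) with probability at most $2e^{-\ell}$, by Hoeffding's inequality. A pair $(j,h)$ violates (G2) with probability at most $(1-L^{h-k-3})^{\ell L^{k+3-h}}\le e^{-\ell}$. In (G3) there are at most $n^\ell\le e^{\ell^2}$ sets $Q'$, and $P$ misses a given large $V(Q')$ with probability at most $e^{-2\ell^2}$. So a call violates (G3) with probability at most $e^{-\ell}$.

By the counts in the previous proof, there are at most $CK\ell^5L^{6m}$ tests, scores, pairs and calls in all, where $C$ depends only on $m$. Since $\ell\ge c_0\log(KL)$, a large enough $c_0$ gives $2CK\ell^5L^{6m}e^{-\ell}\le L^{-6m}$.
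\end{proof}

By \eqref{eq:test}, under $G$ the winner $a^*$ is never defeated, so it stays active. The proofs of the next two lemmas use only those conditions of $G$ that concern rounds played before the call in question ends.

\begin{lemma}\label{lem:select}
Suppose that $\dmin\ge\epsilon^3$. Under $G$, every call $\Select(H)$ with $a^*\in H$ returns $a^*$.
\end{lemma}
\begin{proof}
Every $i\in P\setminus Q$ has $\hD_{i,q}\le0$, and thus $\Delta_{i,q}\le\epsilon^3/4$, for some $q\in Q$. Every $q\in Q$ has $\Delta_{q,q}=0$. So $P$ misses $V(Q)$, and (G3) gives $|V(Q)|\le2\ell^2\sqrt n$. By \eqref{eq:test} we have $V\subseteq V(Q)$, so the third round is played. Also by \eqref{eq:test}, $a^*$ defeats its opponent in each of its tests. Hence it lies in $V\cup Q$ and is returned.
\end{proof}

\begin{lemma}\label{lem:clean}
Suppose that $\dmin\ge\epsilon^3$. Under $G$, every call $\Clean(U,k)$ with $U\ne\emptyset$ ends with $g(U)\le L^{-k}$. If moreover $k\ge1$ and $|\A|\le KL^{-D}$ when the call starts, then it ends with $\Delta_j<L^{-k}$ for all $j\in\A$.
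\end{lemma}
\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. We first show that each iteration of line~\ref{ln:loop} shrinks $H$ by a factor of at least $L$. Let $\A$ be the active set just after the thinning round, and let $j\in U\cap\A$. Arm $j$ was not defeated. So, by (G2) and \eqref{eq:test}, for each $h\le k+2$ at most $L^{h-k-3}|H|$ arms $i\in H\cap\A$ have $\Delta_{i,j}\ge L^{-h}$. Every $x\le1$ satisfies
\[
x^+:=\max\{x,0\}\le L^{-k-2}+\sum_{h=1}^{k+2}L^{1-h}\,\mathbf 1\{x\ge L^{-h}\}.
\]
Therefore $\sum_{i\in H\cap\A}\Delta_{i,j}^+\le(k+3)L^{-k-2}|H|$. Let $H'$ be the new value of $H$. By (G1), every $i\in H'$ has $s_i(U)>L^{-k}/4$. Hence
\[
\frac{L^{-k}}4|H'|\ \le\ \sum_{i\in H\cap\A}s_i(U)^+\ \le\ \frac1{|U|}\sum_{j\in U\cap\A}\ \sum_{i\in H\cap\A}\Delta_{i,j}^+\ \le\ (k+3)L^{-k-2}|H|.
\]
Since $4(k+3)\le4(m+4)\le L$, we get $|H'|\le|H|/L$. Thus the loop ends with $|H|\le KL^{-D}$.

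Initially $a^*\in H$. If $a^*$ is dropped after some scoring round, then at that time $g(U)=s_{a^*}(U)\le\frac34L^{-k}$, and we are done. Otherwise \Select\ is called with $a^*\in H$, and it returns $a^*$ by Lemma~\ref{lem:select}. The last anchor round then removes every active arm with $\Delta_j\ge L^{-k}$. If $|\A|\le KL^{-D}$ at the start, the loop is skipped, so this second case applies.
\end{proof}

\begin{lemma}\label{lem:trap}
On every Condorcet instance, $\Trap(L)$ has the following properties.
\begin{enumerate}
\item[(a)] Under $G$, any proposal it returns is correct, and it does return a proposal if $\dmin\ge\epsilon$.
\item[(b)] Its expected regret is $O\big(K\log^2(2K)\,(L^{m+8}+1/\dmin)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $a^*$ stays active, any proposal has $w=a^*$, and \eqref{eq:test} shows that it is correct. Now let $\dmin\ge\epsilon$. Suppose that a top-level call of \Clean\ changes $|\A|$ from $n$ to $n'$. Lemma~\ref{lem:clean} gives $(n'-1)\epsilon\le nL^{-m-1}$, that is, $n'\le1+n/L$. So after $D+1$ calls we have $|\A|\le KL^{-D-1}+\frac32$. If $|\A|\ge2$ at this point, then $|\A|\le4(|\A|-\frac32)\le KL^{-D}$, and by the second part of Lemma~\ref{lem:clean} the last call leaves only $a^*$. By \eqref{eq:test}, the estimation rounds then empty $J$.

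(b) If $\dmin<\epsilon^3$, the claim follows from the number of comparisons in Lemma~\ref{lem:size}. So let $\dmin\ge\epsilon^3$. Condition on the history before a round, and before its random draws. Suppose that no condition of $G$ has failed so far. We claim that the expected regret of the round is $O(K\ell^2L^{m+7})$. For the rounds of \Select\ this follows from Lemma~\ref{lem:size}. The other cases are as follows.
\begin{itemize}
\item \emph{Thinning round of $\Clean(U,k)$.} Lemma~\ref{lem:clean}, applied to the completed recursive calls, gives $g(U),g(H)\le L^{1-k}$. Opponents are uniform in $H$, and inactive ones are skipped. So the expected regret is at most $\nu_k|U|(g(U)+g(H))/2$. By \eqref{eq:load} this is $O(K\ell^2L^{k+6})$.
\item \emph{Scoring round.} In the same way, the expected regret is at most $\lceil8\ell L^{2k}\rceil|H|(g(H)+g(U))/2=O(K\ell L^{k+1})$.
\item \emph{Anchor round $h\le k$.} If $w$ is active then $\Delta_w\le L^{1-h}$: either $h=1$, or $w=a^*$, or $w$ survived an $L^{1-h}$-test against $a^*$. The call $\Clean([K],k-1)$ ensured that $\sum_{j\in\A}\Delta_j\le KL^{1-k}\le KL^{1-h}$. So the regret is $O(K\ell L^{h+1})$.
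\item \emph{Estimation round $h$.} Here $w=a^*$, and every $j\in J$ has $\Delta_j\le L^{1-h}$. So the regret is $O(K\ell L^{h+1})$.
\end{itemize}
Since $k\le m+1$, the claim holds. There are $O(1)$ rounds, so by \eqref{eq:ell} such rounds contribute $O(K\log^2(2K)L^{m+8})$ in total. Rounds played after a failure contribute $O(\epsilon^6\cdot K\log^2(2K)\epsilon^{-3})$, by Lemmas~\ref{lem:size} and~\ref{lem:G}.
\end{proof}

\subsubsection{Expected Regret Bound}\label{sec:exp}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, except for the claim about $c^*$]
We have $\log(1/\epsilon_r)\ge\beta^{r-1}(\log Z)/9$, so $r^*\le2+\log_\beta(9bX)$. By Lemma~\ref{lem:size}, the algorithm uses $O(r^*)+s^*+1=\log_\beta Y+O(1+\log X)$ rounds.

For the analysis we let every round other than a commitment run to completion, even beyond time $T$. The true regret is that of the first $T$ comparisons. Call a verification round \emph{faulty} if it rejects a correct proposal or accepts an arm $w\ne a^*$. Call a test round of Stage 2 faulty if one of its tests is inaccurate.

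A faulty verification requires a deviation of at least $d_j/4$, in a specified direction, for some $j$. By Hoeffding's inequality this has probability at most $KT^{-3}\le T^{-2}$. A round of Stage 2 is faulty with probability at most $K^2T^{-4}\le T^{-2}$. Since $r^*+s^*=O(T)$ and $R(T)\le T$, runs with a faulty round contribute $O(1)$ to $\E[R(T)]$.

It therefore suffices to bound the expected regret of the run stopped after its first faulty round. In this stopped run, any commitment is to $a^*$, and at most one correct proposal is verified. Moreover, by Lemmas~\ref{lem:G} and~\ref{lem:trap}(a),
\begin{equation}\label{eq:over}
\text{if }\dmin\ge\epsilon_r,\text{ the run continues past iteration }r\text{ with probability at most }\epsilon_r^6.
\end{equation}
Note also that $\epsilon_{r+1}=\epsilon_r^\beta\le\epsilon_r/2$, because $m(\beta-1)\ge8$.

\paragraph{Verification rounds.}
Verifying a correct proposal costs $O(\sum_{j\ne a^*}\log T/\Delta_j)$. Iteration $r$ produces an incorrect proposal with probability at most $\epsilon_r^6$, and verifying it takes $O(K\epsilon_r^{-2}\log T)$ comparisons. Summed over $r$, incorrect proposals contribute $O(K\log T)$.

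\paragraph{Calls of \Trap.}
By Lemma~\ref{lem:size}, the first call makes $O(K\log^2(2K)Z^{1/3})=O(KZ)$ comparisons. Now consider call $r+1$, for $r\ge1$.

Suppose that $\dmin<\epsilon_r$. By \eqref{eq:m}, $L_{r+1}^{m+8}=L_r^{\beta(m+8)}\le\epsilon_r^{-p}$. So by Lemma~\ref{lem:trap}(b) the call contributes $O(AK(\epsilon_r^{-p}+1/\dmin))$. There are $O(\log(1/\dmin))=O(\dmin^{1-p})$ such indices $r$, and the terms $\epsilon_r^{-p}$ grow at least geometrically. Their total contribution is $O(AK/\dmin^p)$.

Suppose that $\dmin\ge\epsilon_r$. By \eqref{eq:over} and Lemma~\ref{lem:size}, the call contributes $O(AK\epsilon_r^{6-3\beta})$. Since $3\beta<5$, these terms sum to $O(AK)$.

\paragraph{Stage 2.}
We have $K^2\log T\le KW$. So the first round makes $O(KWx_1)=O(KW^b)=O(K/\epsilon_{r^*})$ comparisons. If $\dmin<\epsilon_{r^*}$, this is $O(K/\dmin)$. Otherwise the round contributes $O(K)$, by \eqref{eq:over}.

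If the tests with index $s+1$ are made, then at least two arms are active, and by \eqref{eq:test} all active arms have gap below $x_s^{-1/2}$. In particular, $x_s<\dmin^{-2}$. Since $x_{s+1}=x_s^\beta/W$, the regret of this round is
\[
O\big(KWx_{s+1}\,x_s^{-1/2}\big)=O\big(Kx_s^{p/2}\big).
\]
As $x_{s+1}/x_s\ge e^{\beta-1}$, these terms sum to $O(K/\dmin^p)$.

\medskip
Finally, $KZ=AK+K\log T$ and $K\le\sum_{j\ne a^*}1/\Delta_j$. Adding up the contributions gives \eqref{eq:ours}.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Fix a $B$-round algorithm, padded with empty rounds so that it always uses exactly $B$. It can be run on any skew-symmetric gap matrix $M$, with or without a Condorcet winner, and we write $\pr_M$ for the resulting law. The regret guarantee will be used only on Condorcet instances.

Let $N_i(r)$ be the number of comparisons involving arm $i$ in rounds $1,\dots,r$. Define $N_{i,j}(r)$ for a pair, and $N_E(r)$ for a set $E$ of pairs, in the same way. All counts are zero for $r\le0$. On a Condorcet instance,
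\begin{equation}\label{eq:reg}
R(T)\ge\frac12\sum_j\Delta_jN_j(r)\qquad\text{for all }r\le B.
\end{equation}
Let $\F_r$ be generated by the algorithm's random seed and the outcomes of rounds $1,\dots,r$, with $\F_{-1}=\F_0$. The counts at time $r+1$ are $\F_r$-measurable.

\begin{lemma}\label{lem:change}
Let $M,M'$ have entries in $[-\frac14,\frac14]$. Suppose that they agree outside a set $E$ of pairs and differ by at most $\theta$ on $E$. Then for every $\mathcal E\in\F_r$ and every real $n\ge0$,
\[
|\pr_M(\mathcal E)-\pr_{M'}(\mathcal E)|\le\pr_M(N_E(r)>n)+2\theta\sqrt n.
\]
\end{lemma}
\begin{proof}
Reveal the seed, and then the outcomes one at a time. Stop at the end of round $r$, or just before comparison number $\lfloor n\rfloor+1$ in $E$, whichever comes first. Each comparison in $E$ contributes at most $16\theta^2/3$ to the divergence between the two laws of the stopped transcript, and other comparisons contribute nothing. By Pinsker's inequality, these laws are within total variation distance $2\theta\sqrt n$. The stopped transcript determines the event $\mathcal E\cap\{N_E(r)\le n\}$. Hence
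\[
\pr_{M'}(\mathcal E)\ge\pr_M(\mathcal E)-\pr_M(N_E(r)>n)-2\theta\sqrt n.
\]
Applying this also to the complement of $\mathcal E$ proves the lemma.
\end{proof}

\subsection{The Construction}

Assume the hypotheses of Theorem~\ref{thm:lower}, and put
\[
\tau=\frac{6^{-B}}{20},\qquad \Lambda=6\cdot2^BZ\tau^{-4},\qquad c=\frac{\log\Lambda}{\beta-1}.
\]
Let $h$ be the largest integer in $\{1,\dots,B\}$ with $c\lambda^h\le\frac12\log K$, or $h=0$ if there is none. We will plant $h$ arms. Define $n_{-1}=n_0=1$ and
\[
n_{r+1}=\begin{cases}\Lambda\,n_r^{p/2}\,n_{r-1}^{1/2}&\text{if }0\le r<h,\\[2pt] \Lambda\,n_r^{\beta}&\text{if }r\ge h.\end{cases}
\]
By induction this sequence is nondecreasing. The numbers $u_r=c+\log n_r$ satisfy $u_{r+1}=(pu_r+u_{r-1})/2$ for $0\le r<h$, and $u_{r+1}=\beta u_r$ for $r\ge h$. Since $2\lambda^2=p\lambda+1$, induction gives
\begin{equation}\label{eq:u}
u_r\le c\lambda^{r+1}\quad(-1\le r\le h),\qquad u_B\le c\lambda^{h+1}\beta^{B-h}.
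\end{equation}
In particular, by the choice of $h$,
\begin{equation}\label{eq:small}
n_r\le\sqrt K\quad\text{and}\quad\Lambda\le\sqrt K\qquad\text{whenever }0\le r<h.
\end{equation}

Say that arm $i$ is \emph{heavy at time $r$} if $N_i(r-1)>n_{r-1}$ or $N_i(r)>n_r$.

\begin{lemma}\label{lem:induct}
For each $r\in\{0,\dots,B\}$ there are a skew-symmetric matrix $M$ with entries in $[-\tau,\tau]$, and a set $F$ of arms whose rows in $M$ are zero, such that $|F|\ge\max\{2,2^{-r}K\}$ and
\[
\frac1{|F|}\sum_{i\in F}\pr_M(i\text{ is heavy at time }r)\le\delta_r:=3\tau(6^r-1).
\]
\end{lemma}
\begin{proof}
For $r=0$, take $M=0$ and $F=[K]$. Suppose that $(M,F)$ works for some $r<B$. Write $\delta=\delta_r$, so that $\delta_{r+1}=6\delta+15\tau$. Let
\[
\theta=\tau/\sqrt{n_r},\qquad \mu=\tau/\sqrt{n_{r-1}},
\]
so that $\theta\le\mu\le\tau$. Whenever we change a row of $M$, we change the corresponding column to preserve skew-symmetry. Probabilities below are also averaged over our random choices, which are independent of the algorithm's seed.

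\paragraph{Case 1: $r\ge h$.}
We keep $(M,F)$. Choose distinct $w,i\in F$ uniformly at random. Obtain $M_1$ from $M$ by letting $w$ beat every other arm by $\theta$. This is a Condorcet instance with $\dmin=\theta$. By \eqref{eq:reg} and Markov's inequality,
\begin{equation}\label{eq:plain}
\pr_{M_1}(N_i(r+1)>n_{r+1})\le\frac{2ZK\theta^{-p-1}}{(|F|-1)\,n_{r+1}}\le\frac{4\cdot2^BZ\tau^{-3}}{\Lambda}\le\tau.
\end{equation}
This event lies in $\F_r$, and $\pr_M(N_w(r)>n_r)\le\delta$. Apply Lemma~\ref{lem:change} to the pairs containing $w$, with $n=n_r$. It gives $\pr_M(N_i(r+1)>n_{r+1})\le\delta+3\tau$. Also $\pr_M(N_i(r)>n_r)\le\delta$. So $i$ is heavy at time $r+1$ with probability at most $2\delta+3\tau\le\delta_{r+1}$.

\paragraph{Case 2: $r<h$.}
By \eqref{eq:small},
\begin{equation}\label{eq:Fbig}
\tau(|F|-1)\ge\tau2^{-B-1}K\ge K/\Lambda\ge n_r.
\end{equation}
In particular, $|F|>20$. Choose uniformly at random an arm $w\in F$, then a set $S\subseteq F\setminus\{w\}$ of size $\lfloor|F|/2\rfloor$, and then an arm $i\in S$. Define three matrices by changing row $w$ of $M$:
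\begin{itemize}
\item in $M_1$, arm $w$ beats the arms of $S$ by $\mu$, and beats all other arms by $\theta$;
\item in $M_2$, arm $w$ beats the arms of $S$ by $\mu$, and ties with all other arms;
\item in $M_3$, arm $w$ beats the arms of $S\setminus\{i\}$ by $\mu$, and ties with all other arms.
\end{itemize}
We use the regret guarantee on $M_1$ and transfer its consequence to $M_3$, where row $i$ is zero.

\emph{Step 1: round $r$ is planned before $w$ is noticed.}
Each of $w$ and $i$ is uniform on $F$. So each of the events $\{N_w(r-1)>n_{r-1}\}$, $\{N_w(r)>n_r\}$ and $\{N_i(r)>n_r\}$ has $\pr_M$-probability at most $\delta$. Under $M$, given $w$ and the whole run, $i$ is uniform on $F\setminus\{w\}$. If $N_w(r)\le n_r$, then $w$ meets at most $n_r$ arms in the first $r$ rounds. Thus \eqref{eq:Fbig} gives $\pr_M(N_{w,i}(r)>0)\le\delta+\tau$.

Counts at time $r$ are $\F_{r-1}$-measurable. By Lemma~\ref{lem:change}, passing from $M$ to $M_2$ changes the probability of an event in $\F_{r-1}$ by at most $\delta+2\mu\sqrt{n_{r-1}}=\delta+2\tau$. Therefore
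\begin{align}
\pr_{M_2}(N_w(r)>n_r)&\le2\delta+2\tau,\label{eq:a}\\
\pr_{M_2}(N_i(r)>n_r)&\le2\delta+2\tau,\label{eq:b}\\
\pr_{M_2}(N_{w,i}(r)>0)&\le2\delta+3\tau.\label{eq:c}
\end{align}

\emph{Step 2: arms of $S$ cannot be played often.}
The matrix $M_1$ is a Condorcet instance with $\dmin\ge\theta$, in which every arm of $S$ has gap $\mu$. Given $(w,S)$, the arm $i$ is uniform on $S$, and $|S|\ge2^{-B}K/3$. By \eqref{eq:reg} and Markov's inequality,
\[
\pr_{M_1}(N_i(r+1)>n_{r+1})\le\frac{2ZK\theta^{-p}}{\mu\,|S|\,n_{r+1}}\le\frac{6\cdot2^BZ\tau^{-3}}{\Lambda}=\tau.
\]
This event lies in $\F_r$. The matrices $M_1$ and $M_2$ differ by at most $\theta$, and only on pairs containing $w$. So Lemma~\ref{lem:change} and \eqref{eq:a} give $\pr_{M_2}(N_i(r+1)>n_{r+1})\le2\delta+5\tau$. Adding \eqref{eq:b},
\[
\pr_{M_2}(i\text{ is heavy at time }r+1)\le4\delta+7\tau.
\]

\emph{Step 3: membership of $S$ is still hidden.}
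The last event lies in $\F_r$, and $M_2$ and $M_3$ differ only on the pair $\{w,i\}$. Lemma~\ref{lem:change} with $n=0$, together with \eqref{eq:c}, gives
\[
\pr_{M_3}(i\text{ is heavy at time }r+1)\le6\delta+10\tau\le\delta_{r+1}.
\]
Let $S'=S\setminus\{i\}$ and $F'=F\setminus(S'\cup\{w\})$. The pair $(w,S')$ determines $M_3$ and $F'$, and given this pair, $i$ is uniform on $F'$. Fix a value of $(w,S')$ for which the conditional probability is at most $\delta_{r+1}$. The rows of $F'$ in $M_3$ are zero, and $|F'|=\lceil|F|/2\rceil$. So $(M_3,F')$ works for $r+1$.
\end{proof}

\subsection{Proofs of the Round Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $KZ\ge T$, then $Y=1$ and $Z\ge K$, so $X\le2$ and there is nothing to prove. Otherwise $XY=\log T/\log Z\le\log T$. We may assume that $B\le\log_\lambda\log T$, since the claim is immediate otherwise. As $Z\ge\max\{e,\log T\}$, it follows that $c=O(\log Z)$.

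Apply Lemma~\ref{lem:induct} with $r=B$. Some $w\in F$ has $\pr_M(N_w(B)>n_B)\le\frac3{20}$. Obtain $M_1$ by letting $w$ beat every other arm by $\theta=\tau/\sqrt{n_B}$. By Lemma~\ref{lem:change}, $\pr_{M_1}(N_w(B)>n_B)\le\frac3{10}+2\tau\le\frac12$. On $M_1$, every comparison that does not involve $w$ costs $\theta$. So the expected regret is at least $\theta(T-n_B)/2$, and the guarantee implies
\begin{equation}\label{eq:end}
T\le n_B+2ZK\theta^{-p-1}.
\end{equation}
The right side is at most $K\Lambda n_B^\beta$. Since $T\ge K^2$, we get $\frac12\log T\le\log\Lambda+\beta\log n_B\le\beta u_B$. By \eqref{eq:u} and $c=O(\log Z)$,
\begin{equation}\label{eq:final}
\log X+\log Y\le h\log\lambda+(B-h)\log\beta+O(1).
\end{equation}

If $h=B$, this gives $B\ge\log_\lambda X+\log_\lambda Y-O(1)$, which suffices because $\lambda<\beta$. If $h<B$, then $\log K<2c\lambda^{h+1}$. So $X=1+\log K/\log Z=O(\lambda^h)$, that is, $h\ge\log_\lambda X-O(1)$. Now \eqref{eq:final} gives
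\[
B\log\beta\ \ge\ \log X+\log Y+h(\log\beta-\log\lambda)-O(1)\ \ge\ \log Y+\log_\lambda X\cdot\log\beta-O(1).
\]
Dividing by $\log\beta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) For the upper bound, use Theorem~\ref{thm:upper} with $p=2$ and $A=3K\ge\log^3(2K)$. For the lower bound, note that \eqref{eq:agn} implies $\E[R(T)]\le ZK/\dmin^2$ with $Z=\Theta(K\log^2T)$. This is clear if $\dmin\ge1/T$, and otherwise it follows from $R(T)\le T$. For both choices of $Z$ we have $X=O(1)$ and $Y=\Theta(\log T/\log(K\log T))$.

(ii) In both theorems $Z$ is polylogarithmic in $T$, so $\log X+\log Y=\Theta(\log\log T)$ for large $T$.

(iii) The upper bound is trivial if $\alpha\ge1$. Otherwise take $p=2$ and $A=3KT^\alpha$. Then $X\le2$ and $Y\le1/\alpha$, so $\log_{3/2}(1/\alpha)+O(1)$ rounds suffice. Conversely, the stated regret allows $Z=\Theta(KT^\alpha)$ in Theorem~\ref{thm:lower} for large $T$. Letting $T\to\infty$ gives $B\ge\log_{3/2}(1/\alpha)-O(1)$.
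\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $K$ be large, and assume that $B\le\log T$. On instances with $\dmin\ge K^{-\eta}$, the regret is at most $ZK/\dmin$ for some $Z=O(\log T)$. Redefine $\tau=1/(20B)$ and $n_r=(\log T)^{5r}$. Suppose for contradiction that $\tau/\sqrt{n_B}\ge K^{-\eta/4}$.

Let $q_r$ be the average over all arms $i$ of the probability that $N_i(r)>n_r$ under the zero matrix. Repeat Case 1 of Lemma~\ref{lem:induct} with $M=0$, $F=[K]$ and $p=1$. The first inequality of \eqref{eq:plain} and Lemma~\ref{lem:change} give
\[
q_{r+1}\le 4Z\tau^{-2}n_r/n_{r+1}+q_r+2\tau\le q_r+3\tau.
\]
Thus $q_B\le\frac3{20}$. The derivation of \eqref{eq:end}, with $p=1$, now gives $K^2\le\sqrt K+2ZK^{3/2}$, which is false for large $K$. Hence $n_B>\tau^2K^{\eta/2}$, and so $B=\Omega(\log T/\log\log T)$.
\end{proof}

\paragraph{Remark.}
The base $\lambda$ does not arise for ordinary bandits. There, successive elimination at accuracies $y_s^{-1/2}$, with $y_1=\log T$ and $y_{s+1}=y_s^\beta$, pulls each active arm $O(y_s\log T)$ times in round $s$. The calculation for Stage 2 shows that it has regret $O(K\log^2T/\dmin^p)$, and it uses $(1+o(1))\log_\beta\log T$ rounds. For $T=K^2$, Theorem~\ref{thm:lower} shows that dueling bandits need $(1-o(1))\log_\lambda\log T$ rounds for the same regret. At $p=2$, these counts are about $2.47\log\log T$ and $3.21\log\log T$.

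\section{Conclusion}\label{sec:conc}

We determined, up to an additive constant, the number of rounds needed for the regret guarantee of $\mathtt{C2B}$. We also showed that $\Theta(\log\log T)$ rounds are necessary and sufficient for an additive term $K\log^3K/\dmin^p$ with any fixed $p\in(1,2]$, and that neither exponent can be lowered further at this number of rounds.

Two questions remain. When the additive term is nearly linear in $K$, we know the coefficient of $\log X$ only up to a constant factor, and we do not know whether $\lambda$ is the right base. We also do not know whether the factor $\log^3K$ can be removed.

\appendix
\section{Attaining the Optimal Asymptotic Constant}\label{app:kl}

We complete the proof of Theorem~\ref{thm:upper} by placing two rounds before Algorithm~\ref{alg:main}. Let $\eta=(\log T)^{-1/8}$. These rounds are skipped unless $K\le1/\eta$.
\begin{enumerate}
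\item Compare every pair $\lceil\eta^{-3}\rceil$ times, obtaining estimates $\hD_{i,j}$, with $\hD_{i,i}=0$. If no arm $w$ has $\hD_{w,j}\ge4\eta$ for all $j\ne w$, go to Algorithm~\ref{alg:main}.
\item Otherwise, for each $j\ne w$, let $i(j)$ minimize
\[
\frac{\hD_{w,i}+\hD_{w,j}}{\kappa(\hD_{i,j}-2\eta)}\qquad\text{over all }i\text{ with }\hD_{i,j}\ge4\eta.
\]
Put $t_j=\hD_{i(j),j}-2\eta$, and compare $(i(j),j)$ exactly $n_j=\lceil\log T/\kappa(t_j)\rceil$ times. If, for every $j$, arm $i(j)$ wins at least a fraction $\frac12+t_j$ of these comparisons, commit to $w$. Otherwise go to Algorithm~\ref{alg:main}.
\end{enumerate}
Algorithm~\ref{alg:main} is run with fresh samples and unchanged parameters, and is cut off when the horizon ends. Its regret bound therefore still holds.

\paragraph{The bound \eqref{eq:ours} is preserved.}
If $w\ne a^*$, the check for $j=a^*$ passes with probability at most $e^{-n_j\kappa(t_j)}\le1/T$, by the Chernoff bound. So wrong commitments contribute at most $1$ to the expected regret.

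The first round makes at most $\eta^{-5}=(\log T)^{5/8}$ comparisons. Let $G_0$ be the event that all its estimates have error at most $\eta$. By Hoeffding's inequality, $G_0$ fails with probability at most $\eta^{-2}e^{-2/\eta}$. Since $\kappa(x)\ge2x^2$ and $t_j\ge2\eta$, the second round always makes $O(\eta^{-11})$ comparisons. So it contributes $O(1)$ outside $G_0$.

Suppose that $G_0$ holds and the second round is played. Then $w=a^*$, and $\Delta_i\le\frac54\hD_{w,i}$ for all $i$. The choice $i=w$ is allowed in the minimization, and its value is at most $2/\hD_{w,j}=O(1/\Delta_j)$. Hence the comparisons made for $j$ cost $O(\log T/\Delta_j)$, as required.

\paragraph{The asymptotic constant.}
Fix the instance and $A$, and let $T\to\infty$. Eventually $K\le1/\eta$, and $5\eta$ is smaller than every nonzero $|\Delta_{i,j}|$. Then under $G_0$ the second round is played with $w=a^*$, and the minimization for $j$ ranges over exactly the arms $i$ with $\Delta_{i,j}>0$. By the continuity of $\kappa$, this round has regret $(c^*+o(1))\log T$, uniformly on $G_0$.

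Under $G_0$ we also have $t_j\le\Delta_{i(j),j}-\eta$, and $n_j\ge\log T$ because $\kappa\le\log2$. So each check fails with probability at most $e^{-2\eta^2\log T}=o(1)$. Thus Algorithm~\ref{alg:main} is started with probability $o(1)$. Given that it is started, its expected regret on this fixed instance is $O(\log T)$. Altogether, $\E[R(T)]\le(c^*+o(1))\log T$. \qed

\end{document}
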